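# A short proof of the complexity of identifying lexicographic preference models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the task of finding a lexicographic preference structure that agrees with a set of pairwise comparisons. Booth, Chevaleyre, Lang, Mengin and Sombattheera showed that a greedy algorithm solves it in polynomial time for five of their six classes of structures, and that it is NP-complete for the sixth. We give a simpler proof. One short argument, which never modifies a tree, covers the five tractable classes together. Hardness follows directly from SAT, using one auxiliary attribute and a tree with two branches. A similarly short reduction shows that minimising the number of errors is NP-complete for all six classes.

## 1 Introduction

A system that recommends products often has to infer a user's ranking from a few comparisons. In a *lexicographic* model, the user inspects attributes one after another and stops at the first that separates the two products. Both the order of inspection and the preferred values may depend on what has already been seen. A traveller who puts the means of transport first may next consider the departure time of a train, but the number of stops of a flight.

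Schmitt & Martignon (2006) and Dombi *et al.* (2007) studied the learning of models without such dependencies. Booth *et al.* (2009, 2010) allowed them, and obtained six classes of models. Their main theorem on model identification (2009, Proposition 8 and Corollary 1) has two parts. For five classes, a polynomial greedy algorithm finds a consistent model whenever there is one, whatever choices it makes. For the sixth, the problem is NP-complete. We reprove both parts in full. Their separate results on VC dimension and elicitation are not considered here.

Two lines of work bear on the first part. One shows that a greedy choice can always be *extended* to a consistent model. Booth *et al.* (2009) do this for one class by copying and pruning subtrees and rewriting their rules, and then indicate adaptations for the other four. Wilson & George (2017) obtain extensions by composing unconditional models. Related algorithms are given by Liu & Truszczynski (2015) for partial trees and by Fargier & Mengin (2021) for conditional preference statements; we have not been able to consult the proofs in these last two works.

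The other line, which we follow, looks in a consistent model for the *first test not yet used*. This idea is familiar from the learning of decision lists (Rivest, 1987). Wilson *et al.* (2015, Proposition 3 of the long version) use it for unconditional orders with fixed local preferences. We observe that it applies to all five classes at once, because the examples still pending at a node travel together through any consistent tree. The extension invariant, the rebuilding of trees and the five separate cases all become unnecessary.

For the second part, Booth *et al.* start from the NP-completeness of weak separability (Lang & Mengin, 2009), and add one attribute per example so that each example has its own branch. We keep their idea of steering examples with auxiliary attributes, but need only one such attribute and two branches. The only outside result used for the theorem is the NP-completeness of SAT.

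Section 2 gives the definitions. Sections 3.1 to 3.3 prove the theorem, and Section 3.4 is a supplement on approximation.

## 2 Lexicographic preference relations

The notions in this section are those of Booth *et al.* (2009).

### 2.1 Lexicographic preference structures

Let $\mathcal A$ be a set of $n\ge1$ attributes, each attribute $X$ having an explicitly given finite domain $\underline X$. An *outcome* $\alpha$ assigns a value to every attribute, and $\alpha(U)$ is its restriction to $U\subseteq\mathcal A$. An *example* is a pair $(\alpha,\beta)$ of outcomes, read as "$\alpha$ is preferred to $\beta$". It is *tied* on $X$ if $\alpha(X)=\beta(X)$.

**Definition 1.** An *LP-structure* is a rooted tree in which each node $s$ carries:

- an attribute $X_s$ that is not in the set $\mathsf{Anc}(s)$ of attributes above $s$;
- a *table*, which gives a linear order $>_{s,u}$ on $\underline{X_s}$ for each assignment $u$ to $\mathsf{Anc}(s)$.

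The edges from $s$ to its children are labelled with disjoint subsets of $\underline{X_s}$.

An example $(\alpha,\beta)$ travels down from the root. If it reaches $s$ and is tied on $X_s$, it follows the edge whose label contains the common value, or remains undecided if there is no such edge. If it is not tied on $X_s$, it is *decided* at $s$, and it is *satisfied* when

$$\alpha(X_s)>_{s,u}\beta(X_s),\qquad\text{where } u=\alpha(\mathsf{Anc}(s)).$$

The structure is *consistent* with a set $\mathcal E$ of examples if it satisfies all of them.

Booth *et al.* keep all preference rules in one global table. We attach to each node the rules that apply there, which for the classes below is only a change of notation. A table is stored as a list of entries together with a default order for unlisted assignments.

### 2.2 Classes of lexicographic preference structures

**Definition 2.** Importance is *unconditional* (UI) if every edge is labelled with a whole domain, so that the tree is a path. It is *conditional* (CI) if every edge is labelled with a single value. Local preferences are:

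- *conditional* (CP) if the tables are unrestricted;
- *unconditional* (UP) if there is a family $P=(>_X)_{X\in\mathcal A}$ of linear orders such that $>_{s,u}$ equals $>_{X_s}$ for all $s$ and $u$;
- *fixed* (FP) if this holds for a family $P$ given in the input.

The six classes are the combinations of FP, UP or CP with UI or CI. Booth *et al.* write UP&I for UP-UI and CP&I for CP-CI. Completing a tree with further nodes does not affect examples that it already decides. The decision problems below are therefore the same if structures are required to rank all outcomes.

Call a table for $X$ *admissible* if it is constantly $>_X$ (under FP), constant (under UP), or arbitrary (under CP). The five tractable classes share the following property.

> **Locality.** In every class other than UP-CI, a structure with the right kind of edges belongs to the class if and only if each of its tables is admissible.

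For FP and CP this is the definition. For UP-UI it holds because an attribute occurs at most once on a path.

## 3 Model identifiability

Given a class and a set $\mathcal E$ of examples, we seek a structure of the class that is consistent with $\mathcal E$. We assume $\mathcal E\ne\emptyset$, since otherwise any structure will do.

### 3.1 A greedy algorithm

Fix a class other than UP-CI. In our notation, the algorithm of Booth *et al.* reads as follows.

**Algorithm 1.** Start with an unlabelled root. While there is an unlabelled node $s$, let $\mathcal E(s)$ be the set of examples that reach it, and do the following.

1. Label $s$ with any attribute $X\notin\mathsf{Anc}(s)$ and any admissible table that together satisfy every example of $\mathcal E(s)$ not tied on $X$. If there is no such choice, return FAILURE.
2. Add just those edges that the examples of $\mathcal E(s)$ tied on $X$ need in order to continue. Edges are labelled with $\underline X$ under UI and with single values under CI. Each leads to a new unlabelled node.

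When no unlabelled node remains, return the structure.

### 3.2 An example

When all domains are $\{0,1\}$, we identify an outcome with the set of attributes that have value 1.

*Example 1.* Take attributes $Z,A,B$ and the examples $(\{A,B\},\emptyset)$ and $(\{Z\},\{Z,A\})$. For CP-CI, the algorithm may put $Z$ at the root, then $A$ with $1>0$ below $Z=0$, and finally $A$ with $0>1$ below $Z=1$.

For UP-CI, the second of these choices would be fatal, because it fixes the order on $A$ in the other branch too. Choosing $B$ with $1>0$ instead would have succeeded. This is why locality is needed.

### 3.3 Complexity of model identification

**Lemma 1.** *If some structure $\sigma$ of the class is consistent with $\mathcal E$, then step 1 never fails.*

*Proof.* Let $s$ be the node to be labelled, and put $U=\mathsf{Anc}(s)$. By construction $\mathcal E(s)$ is nonempty. Its examples are tied on every attribute of $U$, and under CI they all have the same values on $U$.

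Send these examples down $\sigma$. At a node whose attribute is in $U$, none of them is decided and all require the same edge. That edge exists, because $\sigma$ eventually decides them. They therefore stay together until they reach a first node $t$ with $X_t\notin U$, and $\mathsf{Anc}(t)\subseteq U$.

Give $s$ the attribute $X_t$ and the table that maps each assignment $u$ on $U$ to the order $>_{t,\,u(\mathsf{Anc}(t))}$. This table is admissible because that of $t$ is. It satisfies each example of $\mathcal E(s)$ not tied on $X_t$, because $\sigma$ satisfies that example at $t$ using the same order. ∎

**Proposition 1.** *For each class other than UP-CI, and for arbitrary finite domains, every run of Algorithm 1 returns a structure of the class consistent with $\mathcal E$ if one exists, and FAILURE otherwise. The algorithm can be implemented in polynomial time.*

*Proof.* Every node created is reached by an example, and an example reaches at most $n+1$ nodes. So there are at most $(n+1)|\mathcal E|$ iterations.

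A returned structure belongs to the class by locality. It is consistent with $\mathcal E$, because an example that reaches a node is either satisfied there or passed to a child. By Lemma 1, FAILURE is returned only when no consistent structure exists.

To carry out step 1, try each $X\notin\mathsf{Anc}(s)$. Form the digraph on $\underline X$ with an arc $\alpha(X)\to\beta(X)$ for each $(\alpha,\beta)\in\mathcal E(s)$ not tied on $X$. Under FP, check that $>_X$ contains all the arcs. Under UP, a suitable order exists exactly when the digraph is acyclic, and topological sorting finds one. Under CP, do the same separately for each value of $\alpha(\mathsf{Anc}(s))$ that occurs in $\mathcal E(s)$, and use any default order. This, like step 2, takes polynomial time. ∎

**Proposition 2.** *Deciding whether some UP-CI structure is consistent with $\mathcal E$ is NP-complete. Hardness holds for binary attributes.*

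*Proof.* For membership, as in Booth *et al.*, guess $P$ and apply Proposition 1 to FP-CI.

For hardness, we reduce from satisfiability of CNF formulas, which is NP-complete (Cook, 1971). View each clause as a set of literals. Take two binary attributes $p$ and $\neg p$ for each variable $p$, and one further binary attribute $Z$. The examples are

$$(C,\ \emptyset)\ \text{ for each clause } C,\qquad\qquad(\{Z\},\ \{Z,p,\neg p\})\ \text{ for each variable } p.$$

Suppose that a UP-CI structure satisfies them, and let $L$ be the set of literals on which it prefers 1 to 0. The attribute that decides the example of a clause $C$ lies in $C\cap L$. The attribute that decides the example of a variable $p$ lies in $\{p,\neg p\}\setminus L$. Thus $L$ meets every clause and contains no complementary pair, so the formula is satisfiable.

Conversely, take a satisfying assignment. Prefer 1 on the true literals, and 0 on the false literals and on $Z$. Put $Z$ at the root, a path through the true literals below $Z=0$, and a path through the false literals below $Z=1$. Label all edges within these two paths with 0. The example of a clause $C$ follows the first path and is satisfied at the first literal of $C$ on it. The example of a variable $p$ follows the second path and is satisfied at whichever of $p$ and $\neg p$ is false. ∎

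Propositions 1 and 2 together are the theorem of Booth *et al.*, and give its complexity table.

**Corollary 1.** *For binary attributes, and also for arbitrary finite domains, the existence of a consistent structure has the following complexity.*

| | FP | UP | CP |
|---|---|---|---|
| **UI** | P | P | P |
| **CI** | P | NP-complete | P |

### 3.4 Complexity of model approximation

Schmitt & Martignon (2006) proved that minimising the number of errors is hard for FP-UI. Booth *et al.* (2009, Proposition 9) reach four more classes from this result by a chain of reductions, and treat UP-CI through the identification problem. One reduction suffices for all six. As we recall it, the encoding below is essentially that of Schmitt & Martignon. What we add is that it works against arbitrary LP-structures.

**Proposition 3.** *For each of the six classes, given $\mathcal E$ over binary attributes and an integer $k$, it is NP-complete to decide whether some structure of the class leaves at most $k$ examples unsatisfied.*

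*Proof.* For membership, guess at most $k$ examples to discard. The remaining problem is in NP by Corollary 1.

For hardness, we reduce from the NP-complete problem of deciding whether a graph has a vertex cover of size at most $k$ (Karp, 1972). The attributes are the vertices and one further attribute $Z$. Under FP, let $P$ prefer 1 everywhere. The examples are

$$(\{Z\},\{v\})\ \text{ for each vertex } v,\qquad\qquad(\{v,w\},\{Z\})\ \text{ for each edge } vw.$$

Given a cover $K$, take the path that lists $K$ and then $Z$, preferring 1 everywhere. Label its edges $\{0,1\}$ under UI and 0 under CI. This structure belongs to the class and satisfies every example except those of the vertices in $K$.

Conversely, take any structure that leaves at most $k$ examples unsatisfied. Suppose it satisfies the example of an edge $vw$ at a node $t$. Then $X_t\in\{v,w,Z\}$, and none of these three attributes occurs above $t$. The examples of $v$ and $w$ therefore also reach $t$, with the same all-zero assignment to $\mathsf{Anc}(t)$. At least one of them requires the opposite order on $X_t$, and so is unsatisfied.

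Hence, for every edge $vw$, one of the examples of $v$, $w$ and $vw$ is unsatisfied. Taking the vertex of each unsatisfied vertex example and one endpoint of each unsatisfied edge example gives a cover of size at most $k$. ∎

## 4 Conclusion

The dividing line in Corollary 1 is locality. When membership in a class can be checked node by node, one fixed consistent structure supplies a valid choice at every step of every greedy run. In UP-CI, different branches must share their local preferences, and two branches are already enough to express satisfiability.
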